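# Locating the Capability Ceiling of LLM Post-Training with Markov States

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) with a verifier seldom solves problems on which the base model almost never succeeds. Yuan and Xie (2026) proposed that explicit Markov states remove this ceiling, because the base model then has to cover only the states that a good policy visits, rather than its complete responses. We determine how far this is true for a learner that has a policy class and a binary verifier, but no critic or reward model.

Sequence-level coverage is the product of two factors: the inverse pass rate $1/p$, and an *ambiguity* $M$, which in the simplest case is the number of correct solutions. We prove that Markov states reduce the first factor to a dependence on $\log(1/p)$, while the second creates a new ceiling. If the state coverage is $C\le M$ and the other problem sizes are at most $C$, the minimax budget of training rollouts and test-time attempts is

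$$\exp\Big(\Theta\big(\sqrt{\log M\cdot\log C}\big)\Big).$$

The budget is polynomial when $M\le C$. Under the same assumptions, a learner that sees only its own actions can be confined to the base model's pass@$k$ curve.

## 1 Introduction

RL post-training reliably raises the probability of answers that a language model can already produce. It is much less successful on problems where sampling from the base model finds nothing (Yue et al., 2025). Theory points the same way: in the worst case, the cost of training is governed by the base model's coverage of entire responses, which can be exponential in their length (Foster et al., 2025; Mousavi-Hosseini and Erdogdu, 2026).

Yuan and Xie (2026) attribute this ceiling to the practice of treating the action history as the state. In their experiments, models that condition on the current puzzle board succeed where action-sequence models fail. They explain the gap by comparing two upper bounds, one involving coverage of histories and the other coverage of states. This leaves the central question open: **if the base model covers the states of a good policy, but not its responses, what can post-training achieve?**

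We answer this question for deterministic tasks with verifiable rewards. The answer depends on a quantity that appears in neither of their bounds. A verifier accepts many solutions, and the policy class may be able to express only a few of them. With Markov states, the rarity of solutions is a minor cost. The main cost is that the expressible solutions are hidden among the others.

Our contributions are the following.

- **Learning beyond the pass rate.** We give an algorithm that competes with every policy in the class whose states are covered by the base model and whose ambiguity is at most $M$. It needs no realizability, completeness or value function. The pass rate enters only through $\log(1/p)$, and for deterministic policies there is a bound in which it does not appear (Theorem 1).
- **A second ceiling.** We prove a lower bound that matches up to a constant in the exponent. It applies to every learner, even when the class contains a policy that is optimal at every state. State coverage alone therefore does not give polynomial cost (Theorem 2).
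- **A separation from action sequences.** There are tasks with linear state coverage and $M=1$ on which no action-sequence learner improves on sampling from the base model by more than a constant factor (Theorem 3).

The table gives the resulting minimax budgets. Here the horizon, $\log_2|\Pi|$ and $\log_2(1/p)$ are at most $C$, and $C\le M\le 2^C$ (Corollary 4).

| Learner | Test-time attempts | Logarithm of the budget |
|---|---|---|
| Action-sequence | as many as the budget | $\Theta(C)$, the worst-case $\log(1/p)$ |
| Markov | one | $\Theta(\log M)$ |
| Markov | as many as the budget | $\Theta(\sqrt{\log M\log C})$ |

Appendix A discusses earlier work and the origins of the techniques.

## 2 Preliminaries

### 2.1 Deterministic Decision Processes with a Verifier

A *task* consists of disjoint countable layers of states $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set $\mathcal A$, a prompt distribution $\rho$ on $\mathcal S_1$, deterministic transitions $s_{h+1}=\mathcal P(s_h,a_h)$, and a verifier $r:\mathcal S_{H+1}\to\{0,1\}$. A trajectory $\tau=(s_1,a_1,\dots,a_H,s_{H+1})$ is a *solution* if $r(s_{H+1})=1$.

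For a Markov policy $\pi$, write $\pi(\tau)=\prod_h\pi(a_h\mid s_h)$. Let $d_h^\pi(s)$ and $d_h^\pi(s,a)$ be its occupancies, averaged over $s_1\sim\rho$, and let $J(\pi)$ be its success probability. The base model is a Markov policy $\pi_{\rm ref}$ with occupancies $d_h^{\rm ref}$. Its success probability on a prompt $s_1$ is the *pass rate* $p(s_1)$.

If a possibly history-dependent policy $\hat\pi$ solves $s_1$ with probability $\hat p(s_1)$, then

$$\text{pass@}k(\hat\pi)=\mathbb E_{s_1\sim\rho}\big[1-(1-\hat p(s_1))^k\big].$$

### 2.2 Post-Training from Rollouts

The learner is given $\pi_{\rm ref}$ and a finite class $\Pi$ of Markov policies. It can evaluate and sample from them at any state it sees. It does not know $\rho$, $\mathcal P$ or $r$.

In one *rollout*, the learner draws a fresh prompt or reuses an earlier one, plays $H$ actions, and receives the verifier's bit. We compare two kinds of learner.

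1. A *Markov learner* sees every state as it is reached. It may also remember the history, so this includes the state-action-sequence models of Yuan and Xie.
2. An *action-sequence learner* sees only the prompt, its own actions and the verifier's bit. Its output policy does not see intermediate states either.

Replaying a prefix returns a Markov learner to any state it has seen. A run from such a state therefore costs one rollout.

## 3 From Sequence Coverage to State Coverage

### 3.1 Limits of Existing Guarantees

Propositions 1 and 2 of Yuan and Xie (2026) assume accurate advantage estimates, and their coverage coefficients refer to all the training iterates. A statement about the capability ceiling should instead depend on the base model. Coverage by the base model need not survive training (Huang et al., 2026).

We say that $\pi$ has **state coverage** $C$ if $d_h^\pi(s,a)\le C\,d_h^{\rm ref}(s,a)$ for all $h,s,a$. For a solution $\tau$, the sequence-level ratio factors as

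$$\frac{\pi(\tau)}{\pi_{\rm ref}(\tau)}=\frac1{p(s_1)}\cdot\frac{\pi(\tau)}{\pi_{\rm ref}(\tau\mid s_1,\text{ success})}.$$

We say that $\pi$ has **ambiguity** $M$ if the second factor is at most $M$, that is, if $\pi(\tau)p(s_1)\le M\pi_{\rm ref}(\tau)$ for every solution. When the base model is uniform and $\pi$ is deterministic, this factor is the number of solutions of the prompt. In general it measures how strongly $\pi$ commits to particular solutions among those of the base model.

### 3.2 An Illustrative Example

With a single prompt, state coverage $C$ and $J(\pi)=1$ imply $p\ge1/C$. State coverage can therefore certify progress beyond the pass rate only when different prompts lead through the same states.

Consider Sudoku with $d$ digits. Draw a uniformly random valid grid, draw $n$ uniformly from $[H]$, and erase $n$ random cells. A board with fewer blanks than remaining steps idles until the two numbers agree. The base model writes a uniformly random digit in a uniformly random blank. Let $\pi^\star$ be the base model conditioned on success, so that $M=1$.

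A prompt with a unique completion has pass rate $d^{-n}$. Nevertheless, $\pi^\star$ has state coverage $dH$. When $\pi^\star$ has $n'$ blanks left, its board is distributed as a prompt with $n'$ blanks. Such prompts make up a $1/H$ share of $\rho$, and the choice of digit contributes a factor of at most $d$. Easy prompts thus cover the later states of hard ones.

### 3.3 Learning with Libraries of Options

It is natural to learn backward in time from states reached by the base model (Bagnell et al., 2003). The difficulty is that only a $1/C$ share of these states may matter, and the learner cannot tell which. Keeping the single best policy can sacrifice all of them. Keeping enough policies to serve every large group of states can multiply their number at every layer.

Our learner keeps, at each layer, a library of $L$ *options*. An option follows one policy in $\Pi$ up to a chosen later layer. Options are added greedily when they produce new paths toward states that later libraries can solve. A state stops contributing to this objective once it has about $L/K$ paths of comparable quality, where $K$ is a polynomial overhead.

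At the end, almost every segment of a target trajectory is in one of two situations.

1. The library still produces the segment, so it can be extended backward with no further loss.
2. About a $1/K$ share of the library provides comparable alternatives. Switching to them loses a factor $K$ in success probability. It also shows that the prompt has about $L/\mathrm{poly}(K)$ times more solution mass than was previously accounted for.

Ambiguity bounds the total solution mass. With $L\approx M^{1/m}\mathrm{poly}(K)$, the second situation therefore occurs fewer than $m$ times along a trajectory, whatever the horizon. Balancing $M^{1/m}$ against $K^m$ gives the rate in the abstract. Appendix B.1 gives the full algorithm.

## 4 Theoretical Analysis

Our upper bound places no assumption on the task or the class. Call $\tau$ *$C$-covered for $\pi$* if, for every $h\in[H]$,

$$d_h^\pi(s_h)\le C\,d_h^{\rm ref}(s_h)\quad\text{and}\quad d_h^\pi(s_h,a_h)\le C\,d_h^{\rm ref}(s_h,a_h).$$

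Define

$$J_{C,M,p_0}(\pi)=\Pr_{\tau\sim\pi}\big[\tau\text{ is a }C\text{-covered solution},\ \ \pi(\tau)p(s_1)\le M\pi_{\rm ref}(\tau),\ \ p(s_1)\ge p_0\big].$$

This equals $J(\pi)$ if $\pi$ has state coverage $C$ and ambiguity $M$, and all pass rates are at least $p_0$.

**Theorem 1 (Guarantee for Markov learning).** *Fix $C,M\ge1$, numbers $p_0,\varepsilon,\delta\in(0,1)$, and an integer $m\ge1$. Let*

$$\Lambda=H+\Big\lceil\log_2\frac{4HM}{\varepsilon p_0}\Big\rceil,\qquad K=\Big\lceil\frac{100\,CH^3\Lambda}{\varepsilon}\Big\rceil,\qquad k=\begin{cases}1&m=1,\\K^{m+1}&m\ge2.\end{cases}$$

*There is a Markov learner that makes*

$$N=O\Big(K^{m+12}\,M^{3/m}\,\log\frac{KM|\Pi|}{\delta}\Big)$$

*rollouts and, on every task, with probability at least $1-\delta$ returns a policy $\hat\pi$ with*

$$\text{pass@}k(\hat\pi)\ \ge\ \max_{\pi\in\Pi}J_{C,M,p_0}(\pi)-\varepsilon .$$

*If the policies in $\Pi$ are deterministic, the same holds with $\Lambda=H$ and with the last two conditions in $J_{C,M,p_0}$ replaced by "$s_1$ has at most $M$ solutions".*

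Choosing $m=\max\{1,\lceil\sqrt{\log M/\log K}\rceil\}$ gives

$$N=O\Big(K^{13}e^{4\sqrt{\log M\log K}}\log\tfrac{KM|\Pi|}{\delta}\Big),\qquad k\le K^2e^{\sqrt{\log M\log K}}.\tag{1}$$

**Few solutions.** For deterministic policies and polynomially many solutions per prompt, $m=1$ gives a pass@1 guarantee at polynomial cost, however small the pass rate is. With no restriction on the solutions, we may take $M=|\mathcal A|^H$. Then (1) is still subexponential in $H$.

**The KL-regularized optimum.** Let $\pi^\star_\beta(\tau)\propto\pi_{\rm ref}(\tau)e^{r/\beta}$. On a solution, with $p=p(s_1)$,

$$\frac{\pi^\star_\beta(\tau)\,p}{\pi_{\rm ref}(\tau)}=\frac{pe^{1/\beta}}{1-p+pe^{1/\beta}}\le1,$$

so $M=1$. The middle expression is also the success probability of $\pi_\beta^\star$ on $s_1$, and it is at most $\varepsilon$ when $p<p_0=\varepsilon e^{-1/\beta}$. Hence, if $\pi^\star_\beta\in\Pi$ has state coverage $C$, then $\mathrm{poly}(C,H,1/\beta,1/\varepsilon,\log(|\Pi|/\delta))$ rollouts give pass@1 at least $J(\pi^\star_\beta)-2\varepsilon$. Neither sequence coverage nor $e^{1/\beta}$ appears. In terms of rollouts, this confirms the proposal of Yuan and Xie that Markov states avoid the barrier of Foster et al. (2025).

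**Second moments and estimated states.** Suppose only that $\mathbb E_{\pi_{\rm ref}}[(d_h^\pi(s_h,a_h)/d_h^{\rm ref}(s_h,a_h))^2]\le C_2$ for all $h$, with $d_h^\pi\ll d_h^{\rm ref}$. By Jensen's and Markov's inequalities, $\tau\sim\pi$ is $C$-covered with probability at least $1-2HC_2/C$, so the theorem still applies. If deployment uses a transition model that errs independently with probability at most $\varepsilon_{\mathcal P}$ per step, each prompt keeps at least a $1-H\varepsilon_{\mathcal P}$ fraction of its success probability. By concavity, pass@$k$ falls by at most $H\varepsilon_{\mathcal P}$.

We next show that the cost of ambiguity cannot be avoided.

**Theorem 2 (Lower bound for Markov learning).** *Let $m,\kappa\ge1$ and $q\ge22$ be integers, and let $H=(m+1)\kappa$. There are a class $\Pi$ of $2^H$ deterministic policies and a finite family of tasks, with two actions and a uniform base model, such that:*

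1. *In each task, some $\pi^\star\in\Pi$ solves every prompt and every solvable state. It has state coverage $2q$ and ambiguity $2^H$.*
2. *If*
$$N+k\le\frac{2^\kappa}{16(m+1)}\qquad\text{and}\qquad k\le\frac1{16}\Big(\frac q{22}\Big)^{m/8},$$
*then every Markov learner making $N$ rollouts has expected pass@$k$ at most $1/3$ on some task. This holds even if the learner knows the family and chooses its $k$ attempts adaptively.*

Taking $q=44$ and $m=\kappa$ shows that a budget of $2^{\Omega(\sqrt H)}$ can be necessary at constant state coverage.

Without access to the states, even $M=1$ does not help.

**Theorem 3 (Lower bound for action-sequence learning).** *For every $n\ge1$ there are a class $\Pi$ with $|\Pi|\le2^{n+1}$ and a finite family of tasks with $H=n+1$, two actions, a uniform base model and pass rates at least $2^{-n}$, with the following properties. In each task, some $\pi^\star\in\Pi$ has $J(\pi^\star)=1$, state coverage $2n$ and ambiguity $1$. For every action-sequence learner making $N$ rollouts and every $k$, some task satisfies*

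$$\mathbb E\big[\text{pass@}k(\hat\pi)\big]\ \le\ \mathbb E_{s_1\sim\rho}\min\{1,(N+k)p(s_1)\}\ \le\ \frac{\log_2(N+k)+2}{n}.$$

The middle expression is at most $\frac e{e-1}$ times the base model's pass@$(N+k)$. On the same tasks, Theorem 1 reaches pass@1 at least $1-\varepsilon$ with polynomially many rollouts. The transitions here are unknown to the learner. This is necessary for a statistical separation, since a learner that knows them can compute the states.

To combine the three results, let $\mathfrak T(C,M)$ be the set of problems (a task, a base model and a class) such that:

- $H\le C$, $\log_2|\Pi|\le C$, and all pass rates are at least $2^{-C}$;
- some $\pi^\star\in\Pi$ has $J(\pi^\star)=1$, state coverage $C$ and ambiguity $M$.

Let $N_{\rm mkv}$ be the least $N$ for which a Markov learner with $N$ rollouts has expected pass@$N$ at least $1/2$ throughout $\mathfrak T(C,M)$. Define $N_{\rm act}$ in the same way for action-sequence learners, and $N_{\rm mkv}^{(1)}$ for Markov learners evaluated by pass@1.

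**Corollary 4 (The capability ceilings).** *For all sufficiently large integers $C$ and all $C\le M\le2^C$,*

$$\log N_{\rm mkv}=\Theta\big(\sqrt{\log M\log C}\big),\qquad\log N^{(1)}_{\rm mkv}=\Theta(\log M).$$

*Both budgets are $C^{O(1)}$ when $M\le C$. For every $M\ge1$, $\log N_{\rm act}=\Theta(C)$.*

All proofs are in Appendix B.

## 5 Conclusion

Markov states change what limits post-training. Under state coverage, exponentially rare solutions can be learned from polynomially many rollouts when ambiguity is polynomially bounded. Beyond that point, the best possible budget grows as $\exp(\Theta(\sqrt{\log M\log C}))$.

Our bounds count rollouts. The algorithm also performs offline maximizations over $\Pi$, whose computational cost we do not bound, and we make no claim that GRPO attains these rates. The constant in the exponent remains open. So does the gap between $\log K$ and $\log C$ when $C$ is subpolynomial in the horizon.

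# Appendix

## A Related Work

**The Base-Model Barrier.** Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) prove barriers governed by the likelihood of complete responses. They get past them with additional representational assumptions and with process rewards, respectively. Rajaraman et al. (2026a) and Huang et al. (2026) give guarantees in terms of sequence-level or response-level coverage. Rajaraman et al. (2026b) need coverage only of short blocks. Their setting is semiautomaton simulation, where one chain of states is correct and the learner can pose shorter problems. Joshi et al. (2025) study the effect of multiple correct answers on learning from demonstrations.

**State Coverage with Outcome Rewards.** Polynomial guarantees under state coverage are known when the model class represents the task exactly. Jia et al. (2025) assume a realizable reward model, given explicitly or through a regularized policy. Yuan et al. (2025) assume a realizable regularized $Q$-function and coverage of every policy in the class. These results are closest to our case $M=1$. Theorem 1 uses only a policy class and coverage of one comparator. Together with Theorem 2, it determines how the cost grows away from that case.

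**Policy Search with Resets.** The methods of Kakade and Langford (2002) and Bagnell et al. (2003) are efficient when the class is closed under policy improvement. Without closure, Krishnamurthy et al. (2025) prove exponential lower bounds, and they give a positive result for Block MDPs.

The closest rate is due to Li (2026), who obtains $\exp(\Theta(\sqrt H))$ for realizable classes under pushforward concentrability. His square root also comes from balancing the length of blocks against their number. In a deterministic task, pushforward concentrability is at least the number of reachable states in any layer after the first, so it does not apply to large puzzles. Our guarantee needs coverage of a single policy and concerns pass@$k$. Its exponent is set by ambiguity, and its block boundaries vary with the trajectory.

**Techniques.** The backward pass comes from Bagnell et al. (2003), and options from Sutton et al. (1999). The capped greedy rule is modeled on the greedy justified candidate rule of Brill and Peters (2023), and it resembles the archives of Mouret and Clune (2015). Certifying solution mass through random probes follows Knuth (1975). Theorem 2 uses combination locks with randomly named states, as do Sekhari et al. (2021), Krishnamurthy et al. (2025) and Li (2026). Li also uses blocks of locks and a second lock at the end of the episode.

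## B Analysis of the Capability Ceilings

### B.1 The Library Learning Protocol

We describe the algorithm for an arbitrary known weight function $w(s,a)\ge0$ and an integer $\Lambda\ge H$. Theorem 1 will use $w=\pi_{\rm ref}$ and $w\equiv1$. Set

$$K=\lceil100CH^3\Lambda/\varepsilon\rceil,\qquad L=K^3\lceil M^{1/m}\rceil,\qquad B=2L/K,\qquad\mathcal I=[H]\times\{-\Lambda,\dots,2\Lambda\}.$$

Note that $B$ is an integer and $|\mathcal I|\le4H\Lambda$.

**Segments and options.** A *segment* is a path $\sigma=(s_h,a_h,\dots,a_{l-1},s_l)$ consistent with $\mathcal P$. It is empty if $l=h$, and $\mathrm{end}(\sigma)=s_l$. We write $\tau_{h:l}$ for the segment of $\tau$ between layers $h$ and $l$, and $\pi(\sigma)$ and $w(\sigma)$ for products over the steps of $\sigma$. Let $Z(s)$ be the total weight of the segments from $s$ to accepted terminal states. Distributions over segments always refer to a fixed starting state.

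An *option* at layer $h$ is a pair $g=(\pi,l)$ with $\pi\in\Pi$ and $h<l\le H+1$. It runs $\pi$ until layer $l$. Thus $g(\sigma)=\pi(\sigma)$ if $\sigma$ ends in layer $l$, and $g(\sigma)=0$ otherwise. When $g(\sigma)$ and $w(\sigma)$ are positive, put

$$\lambda_g(\sigma)=\big\lceil\log_2\big(g(\sigma)/w(\sigma)\big)\big\rceil .$$

The library at layer $h$ is a list of options $g_{h,1},\dots,g_{h,L}$, with repetitions allowed. Let $Q_{h,t}(\sigma)=\sum_{i\le t}g_{h,i}(\sigma)$. A segment $\sigma$ starting in layer $h$ is

- *$t$-new for $g$* if $g(\sigma)>Q_{h,t}(\sigma)$, $w(\sigma)>0$ and $|\lambda_g(\sigma)|\le2\Lambda$;
- *stored for $\pi$* if it is empty or $\pi(\sigma)\le Q_{h,L}(\sigma)$.

A segment that is $L$-new for $g$ is $t$-new for $g$ for every $t\le L$.

**Chains and labels.** The *chain* from $s\in\mathcal S_h$ picks $i\in[L]$ uniformly, runs $g_{h,i}$, and repeats from the state reached until layer $H+1$. A run of the chain has *label* $(j,b)$ if:

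- it is accepted and uses $j$ options;
- each segment is $(i-1)$-new for the option $g_{h',i}$ that produced it;
- the values $\lambda$ of these segments sum to $b$.

Let $u_{j,b}(s)$ be the probability of this event. For terminal $s$, we have $u_{0,0}(s)=r(s)$ and all other values are zero. For $s\in\mathcal S_h$ with $h\le H$, we have $u_{0,b}(s)=0$ and

$$u_{j+1,b}(s)=\frac1L\sum_{i=1}^L\ \sum_{\sigma\ (i-1)\text{-new for }g_{h,i}}g_{h,i}(\sigma)\;u_{j,\,b-\lambda_{g_{h,i}}(\sigma)}(\mathrm{end}(\sigma)).\tag{2}$$

A state $s$ *holds* the label $(j,b)$ if $u_{j,b}(s)\ge K^{-j}$.

A *probe* of $s$ makes, for each $j=0,\dots,m-1$, a batch of $K^j$ independent chain runs from $s$. From batch $j$ it returns the observed labels whose first coordinate is $j$. A probe costs at most $2K^{m-1}$ rollouts. For $j<m$,

$$\Pr[(j,b)\text{ is returned}]\le K^ju_{j,b}(s),\qquad\Pr[(j,b)\text{ is returned}]\ge1-e^{-1}\ \text{ if }s\text{ holds }(j,b).\tag{3}$$

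**Proposals.** For $h\le H$, let $\psi_h(\sigma)=\frac12\mathbf 1\{\sigma\text{ is empty}\}+Q_{h,L}(\sigma)/(2L)$. Let $\psi_{H+1}$ be the point mass on the empty segment. The proposal $\nu_h$ takes one step with the base model and then draws from $\psi_{h+1}$:

$$\nu_h(\sigma)=\pi_{\rm ref}(a_h\mid s_h)\,\psi_{h+1}(\sigma_{h+1:l}).$$

Call $\sigma$ *visible for $g$* if $g(\sigma)\le2KL\,\nu_h(\sigma)$. From the definitions,

$$\pi(a_h\mid s_h)\le K\pi_{\rm ref}(a_h\mid s_h)\ \text{ and }\ \sigma_{h+1:l}\text{ is stored for }\pi\quad\Longrightarrow\quad\sigma\text{ is visible for }(\pi,l).\tag{4}$$

**Gains.** Suppose that the later libraries and $g_{h,1},\dots,g_{h,t}$ have been chosen. Given a segment $\sigma$ and the result $Y$ of a probe of its end, define

$$\mathcal Y_t(g,\sigma,Y)=\{(j+1,\,b+\lambda_g(\sigma)):(j,b)\in Y\}\cap\mathcal I$$

if $\sigma$ is $t$-new for $g$, and $\mathcal Y_t(g,\sigma,Y)=\emptyset$ otherwise.

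Draw $s\sim d_h^{\rm ref}$. For each $i\le t$, independently run $g_{h,i}$ from $s$ to obtain $\sigma_i$, and probe its end to obtain $Y_i$. For $\ell\in\mathcal I$, count

$$n_t(\ell)=\#\{i\le t:\ \ell\in\mathcal Y_{i-1}(g_{h,i},\sigma_i,Y_i)\}.$$

Independently run a candidate option $g$ from $s$ to obtain $\sigma$, and probe its end to obtain $Y$. The *gain* of $g$ is

$$G_{h,t}(g)=\Pr\big[\sigma\text{ is visible for }g,\text{ and some }\ell\in\mathcal Y_t(g,\sigma,Y)\text{ has }n_t(\ell)<B\big].$$

To estimate all gains from the same data, draw $\sigma$ from $\nu_h$ instead of $g$ and multiply the indicator of this event by $g(\sigma)/\nu_h(\sigma)$. This estimate is unbiased and lies in $[0,2KL]$.

**Final selection.** A *test* of a terminal state passes if the state is accepted. For $m=1$, a test of any other state fails. For $m\ge2$, it passes if at least one of $K^m$ chain runs from that state is accepted. With independent tests, let

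$$\Phi(\pi)=\Pr_{\tau\sim\pi}\big[\text{for some }l\in[H+1],\ \tau_{1:l}\text{ is stored for }\pi\text{ and the test of }s_l\text{ passes}\big].$$

To estimate $\Phi$, draw a prompt and a segment $\sigma\sim\psi_1$, and test every state of $\sigma$. Return $\pi(\sigma)/\psi_1(\sigma)$ if the last layer of $\sigma$ is the first index $l$ with the displayed property, and return $0$ otherwise. Decomposing $\Phi(\pi)$ according to this first index shows that the estimate is unbiased. It lies in $[0,2L]$, because it is nonzero only for stored segments.

> **Algorithm 1: Library learning**
>
> Each maximization uses the average of $n=\lceil6LK^3\ln(4H^2L|\Pi|/\delta)\rceil$ fresh samples of the corresponding estimate.
>
> 1. For $h=H,\dots,1$ and $t=0,\dots,L-1$, let $g_{h,t+1}$ maximize the estimated gain $G_{h,t}$.
> 2. Let $\bar\pi\in\Pi$ maximize the estimate of $\Phi$.
> 3. If $m=1$, return $\hat\pi=\bar\pi$. Otherwise return the policy $\hat\pi$ that picks $l\in[H+1]$ uniformly, runs $\bar\pi$ until layer $l$, and then runs the chain.

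### B.2 Proof of Theorem 1

We use three lemmas, which are proved in Appendix B.6.

**Lemma 5 (Estimation).** *Algorithm 1 makes $O(K^{m+12}M^{3/m}\log(KM|\Pi|/\delta))$ rollouts. With probability at least $1-\delta$, all its averaged estimates are within $1/K$ of their means.*

Call a segment $\sigma$ starting at $s$ *bad for $g$* if both of the following hold:

- $\sigma$ is visible and $L$-new for $g$;
- $\mathrm{end}(\sigma)$ holds a label $(j,b)$ with $j<m$ such that $(j+1,b+\lambda_g(\sigma))$ belongs to $\mathcal I$ but is not held by $s$.

**Lemma 6 (Bad segments are rare).** *On the event of Lemma 5, for every $h\in[H]$ and every option $g$ at layer $h$,*

$$\Pr_{s\sim d_h^{\rm ref},\ \sigma\sim g}[\sigma\text{ is bad for }g]\le40H\Lambda/K.$$

**Lemma 7 (Labels certify solution mass).** *If $s$ holds $(j,b)$, then $2^bZ(s)\ge\big(L/(10H\Lambda K)\big)^j$.*

For a policy $\pi$ and a trajectory $\tau$ with $\pi(\tau),w(\tau)>0$, write

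$$\varphi_h=\log_2\frac{\pi(\tau_{h:H+1})}{w(\tau_{h:H+1})},\qquad\varphi_{H+1}=0.$$

Let $\mathcal G_\pi$ be the set of such trajectories that are $C$-covered solutions and satisfy $\pi(\tau)Z(s_1)\le Mw(\tau)$ and $|\varphi_h|\le\Lambda$ for all $h$.

**Proposition 8 (Guarantee for general weights).** *On the event of Lemma 5, with $k$ as in Theorem 1,*

$$\text{pass@}k(\hat\pi)\ge\max_{\pi\in\Pi}\Pr_{\tau\sim\pi}[\tau\in\mathcal G_\pi]-\varepsilon/2 .$$

*Proof.* Fix the libraries and a policy $\pi\in\Pi$.

**Step 1: Discard three unlikely events.** Call $\tau\in\mathcal G_\pi$ *regular* if, for all $1\le h<l\le H+1$:

- (a) $\tau_{h:l}$ is not bad for $(\pi,l)$;
- (b) $\pi(a_h\mid s_h)\le K\pi_{\rm ref}(a_h\mid s_h)$;
- (c) $2^{\varphi_h}Z(s_h)\le KM$.

Whether a segment is bad depends only on the segment. Since $\pi$ is Markov,

$$\Pr_\pi\big[d_h^\pi(s_h)\le Cd_h^{\rm ref}(s_h),\ \tau_{h:l}\text{ is bad}\big]\le C\Pr_{s\sim d_h^{\rm ref},\ \sigma\sim(\pi,l)}[\sigma\text{ is bad}].$$

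There are at most $H^2$ pairs $(h,l)$. By Lemma 6, condition (a) removes probability at most $40CH^3\Lambda/K$.

If a $C$-covered trajectory violates (b) at layer $h$, then $d_h^\pi(s_h)\le(C/K)\,d_h^{\rm ref}(s_h)$. Such states have total $d_h^\pi$-mass at most $C/K$. So (b) removes at most $CH/K$.

For (c), consider prompts with $Z(s_1)>0$ and let

$$X_h=\frac{w(\tau_{1:h})\,Z(s_h)}{\pi(\tau_{1:h})\,Z(s_1)}.$$

The sum of $w(\tau_{1:h})Z(s_h)$ over all prefixes is $Z(s_1)$, so $\mathbb E_\pi[X_h\mid s_1]\le1$. On $\mathcal G_\pi$,

$$2^{\varphi_h}Z(s_h)=X_h\cdot\frac{\pi(\tau)Z(s_1)}{w(\tau)}\le X_hM.$$

By Markov's inequality, (c) removes at most $H/K$. Altogether,

$$\Pr_\pi[\tau\text{ is regular}]\ge\Pr_\pi[\mathcal G_\pi]-42CH^3\Lambda/K.\tag{5}$$

**Step 2: Every regular trajectory has a stored prefix whose end holds a label $(j,b)$ with $j<m$.** We construct layers $l_0>l_1>\cdots$ such that $s_{l_j}$ holds a label $(j,b_j)$ with

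$$j<m\qquad\text{and}\qquad\varphi_{l_j}\le b_j\le\varphi_{l_j}+j.$$

Since $\tau$ is a solution, we can start with $l_0=H+1$ and $b_0=0$.

Given $l_j$, stop if $\tau_{1:l_j}$ is stored for $\pi$. Otherwise, let $h<l_j$ be the largest layer for which $\sigma=\tau_{h:l_j}$ is not stored, and put $g=(\pi,l_j)$. The segment $\tau_{h+1:l_j}$ is stored, so $\sigma$ is visible for $g$ by (b) and (4). Also $\lambda_g(\sigma)=\lceil\varphi_h-\varphi_{l_j}\rceil$ lies in $[-2\Lambda,2\Lambda]$. Since $\sigma$ is not stored, it is $L$-new for $g$.

Set $l_{j+1}=h$ and $b_{j+1}=b_j+\lambda_g(\sigma)$. Then $\varphi_h\le b_{j+1}\le\varphi_h+j+1$. The layers strictly decrease, so $j+1\le H\le\Lambda$, and hence $(j+1,b_{j+1})\in\mathcal I$. By (a), the state $s_h$ holds this label.

It remains to check that $j+1<m$. If $j+1=m$, then (c), Lemma 7 and $20H\Lambda\le K/5$ give

$$KM\ \ge\ 2^{\varphi_h}Z(s_h)\ \ge\ 2^{-m}\,2^{b_m}Z(s_h)\ \ge\ \Big(\frac{L}{20H\Lambda K}\Big)^m\ \ge\ \big(5KM^{1/m}\big)^m\ >\ KM,$$

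a contradiction. The construction must stop, because the empty prefix $\tau_{1:1}$ is stored.

**Step 3: Convert to pass@$k$.** Let $v(s)$ be the probability that the chain from $s$ is accepted. The state found in Step 2 has $v(s)\ge K^{-(m-1)}$. If $m=1$, it is an accepted terminal state. In all cases its test passes with probability at least $1-e^{-K}\ge1-1/K$. The choice of $\bar\pi$ loses at most $2/K$, so

$$\Phi(\bar\pi)\ge\Pr_\pi[\tau\text{ is regular}]-3/K.\tag{6}$$

If $m=1$, only accepted terminal states pass the test, and so $J(\bar\pi)\ge\Phi(\bar\pi)$.

If $m\ge2$, let $\Phi_x$ be the probability defining $\Phi(\bar\pi)$, conditioned on the prompt $x$. A test of $s$ passes with probability at most $K^mv(s)$. By a union bound over $l$, the policy $\hat\pi$ solves $x$ with probability

$$\hat p(x)=\frac1{H+1}\sum_{l=1}^{H+1}\mathbb E_{\bar\pi}[v(s_l)\mid x]\ \ge\ \frac{\Phi_x}{(H+1)K^m}.$$

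With $k=K^{m+1}$, concavity gives

$$1-(1-\hat p(x))^k\ \ge\ 1-e^{-\Phi_xK/(H+1)}\ \ge\ \Phi_x\big(1-e^{-K/(H+1)}\big)\ \ge\ \Phi_x-2H/K.$$

In both cases, $\text{pass@}k(\hat\pi)\ge\Phi(\bar\pi)-2H/K$. With (5) and (6), the total loss is at most $47CH^3\Lambda/K\le\varepsilon/2$. ∎

*Proof of Theorem 1.* Lemma 5 gives the number of rollouts and the confidence level. Take $w(s,a)=\pi_{\rm ref}(a\mid s)$, so that $Z(s_1)=p(s_1)$, and let $\eta=\varepsilon/(4H)$.

From any fixed state, the segments to a fixed layer with $\pi(\sigma)<\eta\,\pi_{\rm ref}(\sigma)$ have total $\pi$-probability at most $\eta$. Hence, except with probability $2H\eta=\varepsilon/2$, every prefix $\tau_{1:h}$ and every suffix $\tau_{h:H+1}$ with $h\in[H]$ has ratio $\pi/\pi_{\rm ref}$ at least $\eta$.

A trajectory counted by $J_{C,M,p_0}(\pi)$ has total ratio at most $M/p_0$. Outside the exceptional event, it therefore satisfies $\eta\le2^{\varphi_h}\le M/(p_0\eta)$ for all $h$, and so $|\varphi_h|\le\Lambda$. Thus $\Pr_\pi[\mathcal G_\pi]\ge J_{C,M,p_0}(\pi)-\varepsilon/2$, and Proposition 8 gives the claim.

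For deterministic policies, take $w\equiv1$ and $\Lambda=H$. Then $Z(s_1)$ is the number of solutions of $s_1$, and $\varphi_h=0$ on every trajectory of $\pi$. Proposition 8 applies directly. ∎

### B.3 Proof of Theorem 2

**Latent dynamics.** Divide the $H$ steps into $m+1$ blocks of length $\kappa$. For $\theta\in\{0,1\}^H$, let $\pi_\theta$ play $\theta_h$ at every state of layer $h$, and let $\Pi=\{\pi_\theta\}$.

A task has a hidden string $\theta$. Its latent state is either an absorbing symbol $\mathsf{done}$ or a pair $(D,y)\in[m]\times\{0,1\}$. We call $D$ the deficit and $y$ the flag. Initially $D$ is uniform on $[m]$ and $y=1$. Each step uses a coin $c\in\{0,1\}$, specified below.

- In blocks $1,\dots,m$, the action $\theta_h$ leaves the flag unchanged, and the other action sets $y=c$. After the last step of the block, the latent state becomes $(D-y,1)$, or $\mathsf{done}$ if $D-y=0$.
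- In block $m+1$, the action $\theta_h$ leaves the flag unchanged, and the other action sets $y=0$.

The verifier accepts if the final latent state is $\mathsf{done}$ or has flag $1$.

**Making the task deterministic.** Let $T=12(H+1)4^\kappa$ and $V_h=[q]^{H+1-h}\times[T]$, so that $V_h=[q]\times V_{h+1}$. A state of layer $h$ is a latent state $z$ together with a *tape* $v\in V_h$. The prompt's tape is uniform and independent of $D$.

For each $(h,z,a)$, fix a permutation $f_{h,z,a}$ of $V_h$. When action $a$ is taken at $(z,v)$, write $f_{h,z,a}(v)=(\xi,v')$. The coin is $c=\mathbf 1\{\xi=1\}$ and the next tape is $v'$. Finally, the states of layer $h$ are named through a bijection onto a fixed set $\mathcal S_h$, and the learner sees only these names. The family consists of all choices of $\theta$, permutations and bijections.

**Part 1.** From any state in the first $m$ blocks, $\pi_\theta$ enters the last block either $\mathsf{done}$ or with flag $1$, and then succeeds. Within the last block it solves every state except those with flag $0$, which are unsolvable. Its ambiguity is at most $2^H$ because $\pi_{\rm ref}(\tau)=2^{-H}$.

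Both $\pi_\theta$ and $\pi_{\rm ref}$ ignore the state. By induction on $h$, under either policy the tape is uniform and independent of the earlier actions, coins and latent states, because a permutation maps a uniform tape to a uniform pair $(\xi,v')$. The coins are therefore independent with mean $1/q$, and it suffices to compare latent occupancies.

Consider a layer in block $j+1$, where $0\le j\le m$. The policy $\pi_\theta$ puts mass $j/m$ on $\mathsf{done}$ and mass $1/m$ on each $(d,1)$ with $1\le d\le m-j$.

Under $\pi_{\rm ref}$, the deficit is $\max\{D-X,0\}$, where $D$ is its initial value and $X\sim\mathrm{Bin}(j,q')$ is independent of $D$, for some $q'\ge1/q$. So $\mathsf{done}$ has mass $\mathbb E[X]/m\ge j/(qm)$. Each deficit $1\le d\le m-j$ has mass $\Pr[D=d+X]=1/m$. Given such a deficit, the flag is $1$ with probability at least $1/q$, since it is either untouched or equal to a coin from the current block.

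The state ratio is thus at most $q$, and the state-action ratio is at most $2q$.

**Part 2.** Choose the task uniformly from the family. Treat the $k$ test attempts as further rollouts on one fresh prompt. The rollouts explore a forest whose nodes are pairs consisting of a prompt draw and an action prefix. Each layer contains at most $N+k\le2^\kappa$ explored nodes. We compare the interaction with two simpler experiments.

*Removing the tapes.* Reveal the permutations and names only when they are needed. As long as the explored nodes in each layer have distinct tapes, every new edge evaluates a permutation at a new input. Sample its output uniformly from $V_h$, and resample if that output has already been used by the same permutation. Resampling is needed only if the first sample repeats a tape in the next layer.

Until a tape repeats, the interaction is therefore identical to an *ideal experiment*. In that experiment every edge has an independent coin, and every new node receives a uniformly random unused name, independently of its latent state. A repetition occurs with probability at most $(H+1)4^\kappa/T=1/12$.

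*Removing $\theta$.* In the *null experiment*, each node at depth $j\kappa$, for $1\le j\le m$, has an independent $\mathrm{Bernoulli}(1/q)$ mark. A path is accepted if the sum of its marks is at least the initial deficit $D$. Names are assigned as in the ideal experiment.

We couple the two experiments as follows. If the last $\kappa$ actions leading to a node at depth $j\kappa$ differ from block $j$ of $\theta$, its mark is the coin on the last edge where they differ. Otherwise its mark is a separate independent coin. Distinct nodes use distinct edges, because such an edge determines the node by following $\theta$ to the end of the block. The marks are therefore independent of each other and of $\theta$.

On a path that matches none of the $m+1$ blocks of $\theta$, the marks equal the flags at the ends of the blocks until $\mathsf{done}$ is reached, and the last block clears any remaining flag. So both experiments return the same verifier bit on such a path. The null transcript is independent of $\theta$. Hence the probability that the two transcripts differ is at most

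$$(N+k)(m+1)2^{-\kappa}\le1/16.$$

*Success in the null experiment.* The test prompt's deficit and marks are independent of the training transcript, the names and the learner's randomness. Condition on the last three. Until its first success, the learner plays the $k$ fixed paths that it would play if every attempt were rejected.

We have $\Pr[D\le m/8]\le1/8$. If $D>m/8$, each fixed path is accepted with probability at most

$$\binom mDq^{-D}\le\Big(\frac{em}{Dq}\Big)^D\le\Big(\frac{22}q\Big)^{m/8}.$$

So the learner succeeds in the null experiment with probability at most $1/8+1/16$.

Averaged over the family, its success probability is at most $\frac18+\frac1{16}+\frac1{16}+\frac1{12}=\frac13$. Some task therefore satisfies the same bound. ∎

### B.4 Proof of Theorem 3

**Construction.** A task is specified by $\zeta\in\{0,1\}^H$ and strings $\theta^{(\ell)}\in\{0,1\}^\ell$ for $\ell\in[n]$. A prompt is a pair $(\ell,x)$, where $\ell$ is uniform on $[n]$ and $x$ is uniform on $\{0,1\}^\ell$. Either first action leads to the state $y=x\oplus\theta^{(\ell)}$.

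At layer $h\ge2$, a string $y$ is *idle* if $|y|<H+1-h$, and then both actions preserve it. It is *active* if $|y|=H+1-h$. At an active string, the action $y_1\oplus\zeta_h$ deletes the first bit, and the other action leads to an absorbing rejected state. The verifier accepts the empty string. The pass rate of $(\ell,x)$ is $2^{-\ell}$.

Let $\pi_\zeta$ play $y_1\oplus\zeta_h$ at active strings and act uniformly elsewhere, and let $\Pi=\{\pi_\zeta\}$. For the task's own $\zeta$, this policy is the base model conditioned on success. So $J(\pi_\zeta)=1$ and its ambiguity is $1$.

Prompts and idle states have the same occupancy under $\pi_\zeta$ and $\pi_{\rm ref}$. An active string $y$ has occupancy at most $2^{-|y|}$ under $\pi_\zeta$. Under $\pi_{\rm ref}$, the prompts with $\ell=|y|$ alone give it occupancy $2^{-|y|}/n$. The state coverage is therefore at most $2n$.

**Lower bound.** Fix $\zeta$ and draw the strings $\theta^{(\ell)}$ independently and uniformly. For an action-sequence learner, a rollout on $(\ell,x)$ reveals only whether one guess of $\theta^{(\ell)}$ is correct.

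Condition on the sequence of prompt draws, the test prompt $(\ell,x)$, all the learner's randomness, and the strings $\theta^{(\ell')}$ with $\ell'\ne\ell$. Until the first correct guess of $\theta^{(\ell)}$, the guesses form a fixed sequence. Training and testing together contain at most $N+k$ of them. The test prompt is therefore solved with probability at most $\min\{1,(N+k)2^{-\ell}\}$.

Averaging over $\ell$ gives the first inequality on average over tasks, and hence for some task. For the second inequality, the terms with $\ell\le\log_2(N+k)$ sum to at most $\log_2(N+k)$, and the remaining terms sum to at most $2$. ∎

### B.5 Proof of Corollary 4

**Upper bounds.** Apply Theorem 1 with $\varepsilon=\delta=1/4$ and $p_0=2^{-C}$. The expected pass@$k$ is at least $9/16$. For $M\le2^C$, we have $K=C^{\Theta(1)}$ and $\log(KM|\Pi|/\delta)=O(C)$.

Taking $m=1$ gives $N^{(1)}_{\rm mkv}\le C^{O(1)}M^3$. Equation (1) gives $\log N_{\rm mkv}=O(\log C+\sqrt{\log M\log C})$, and the second term dominates when $M\ge C$. An action-sequence learner can ignore training and act uniformly at random only at a cost that depends on $|\mathcal A|$, so for $N_{\rm act}$ we use the standing convention that any learner may return the base model itself. Its pass@$2^C$ is at least $1-1/e$. This convention does not affect Theorem 3, whose base model ignores the state.

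**Lower bounds.** Write $x=\log_2M$ and $y=\log_2C$, so that $y\le x\le C$. Apply Theorem 2 with

$$q=\lfloor C/2\rfloor,\qquad m=\big\lfloor\sqrt{x/y}\big\rfloor,\qquad\kappa=\lfloor x/(m+1)\rfloor.$$

Then $H\le x\le C$ and all pass rates are at least $2^{-H}$, so the family lies in $\mathfrak T(C,M)$. Moreover $m\ge\frac12\sqrt{x/y}$ and $\kappa\ge\frac12\sqrt{xy}-1$. For large $C$, both thresholds in Theorem 2 are $2^{\Omega(\sqrt{xy})}$. This gives the lower bound on $N_{\rm mkv}$.

For pass@1, take $q=44$, $m=32$ and $\kappa=\lfloor x/33\rfloor$. The second condition of Theorem 2 holds with $k=1$, so $N^{(1)}_{\rm mkv}\ge2^\kappa/528-1=M^{\Omega(1)}$.

Finally, Theorem 3 with $n=\lfloor C/2\rfloor$ gives a family in $\mathfrak T(C,1)$, and hence $\log_2(2N_{\rm act})\ge n/2-2$. ∎

### B.6 Proofs of the Supporting Lemmas

*Proof of Lemma 5.* Condition on the choices made before a given maximization. Each single-sample estimate lies in $[0,2KL]$ and has mean at most $1$, so its variance is at most $2KL$. By Bernstein's inequality, the average of $n$ samples deviates by more than $1/K$ with probability at most $2\exp(-n/(6LK^3))$. The algorithm forms at most $HL\cdot H|\Pi|+|\Pi|\le2H^2L|\Pi|$ averages. A union bound gives the second claim.

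One sample of a gain uses at most $L$ segments and $L$ probes, hence at most $3LK^{m-1}$ rollouts. One sample for $\Phi$ uses at most $1+HK^m\le3LK^{m-1}$ rollouts. The total is at most $(HL+1)\cdot n\cdot3LK^{m-1}$. Substituting $L\le2K^3M^{1/m}$ and $H\le K$ gives the first claim. ∎

*Proof of Lemma 6.* Fix the libraries. We first find a round in which every option has small gain.

Draw $s\sim d_h^{\rm ref}$, run and probe all $L$ options of layer $h$, and consider the potential

$$W_t=\sum_{\ell\in\mathcal I}\min\{n_t(\ell),B\}.$$

It is nondecreasing in $t$ and lies in $[0,|\mathcal I|B]$. Whenever the event defining $G_{h,t}(g_{h,t+1})$ occurs for $(\sigma_{t+1},Y_{t+1})$, we have $W_{t+1}\ge W_t+1$. Taking expectations,

$$\sum_{t=0}^{L-1}G_{h,t}(g_{h,t+1})\le|\mathcal I|B.$$

So some round $t$ has $G_{h,t}(g_{h,t+1})\le2|\mathcal I|/K$. The option $g_{h,t+1}$ maximizes estimates that are accurate to within $1/K$. Therefore every option $g$ satisfies

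$$G_{h,t}(g)\le\frac{2|\mathcal I|+2}K\le\frac{10H\Lambda}K.\tag{7}$$

Now condition on $s$ and on a segment $\sigma\sim g$ that is bad for $g$. Let $(j,b)$ be a label witnessing this, and put $\ell=(j+1,b')$ with $b'=b+\lambda_g(\sigma)$. The segment is visible and $t$-new for $g$, and its end holds $(j,b)$. By (3), we have $\ell\in\mathcal Y_t(g,\sigma,Y)$ with probability at least $1-e^{-1}$.

On the other hand, $s$ does not hold $\ell$. The first inequality in (3) and the recursion (2) give

$$\mathbb E[n_t(\ell)\mid s]\ \le\ \mathbb E[n_L(\ell)\mid s]\ \le\ LK^j\,u_{j+1,b'}(s)\ <\ L/K\ =\ B/2.$$

By Markov's inequality, $n_t(\ell)<B$ with probability at least $1/2$. Given $s$, the counts are independent of $(\sigma,Y)$. The event defining $G_{h,t}(g)$ thus has conditional probability at least $(1-e^{-1})/2\ge1/4$.

It follows that $\Pr[\sigma\text{ is bad for }g]\le4\,G_{h,t}(g)$, and (7) completes the proof. ∎

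*Proof of Lemma 7.* The case $j=0$ is immediate, so let $j\ge1$.

Fix a segment $\sigma$ starting in some layer $h$, and consider the indices $i$ for which $\sigma$ is $(i-1)$-new for $g_{h,i}$. At most two of them share a value $\lambda=\lambda_{g_{h,i}}(\sigma)$. Indeed, each index with this value satisfies

$$2^{\lambda-1}w(\sigma)<g_{h,i}(\sigma)\le2^\lambda w(\sigma).$$

After two such indices the accumulated mass $Q_{h,\cdot}(\sigma)$ exceeds $2^\lambda w(\sigma)$, so $\sigma$ cannot be new for a third. Since $|\lambda|\le2\Lambda$, there are at most $2(4\Lambda+1)\le10\Lambda$ such indices in total.

A chain run from $s$ with label $(j,b)$ is specified by an accepted path $\omega$, a division of $\omega$ into $j$ nonempty segments, and an option index for each segment. For a given $\omega$, there are at most $H^j$ divisions and at most $(10\Lambda)^j$ choices of indices for each division.

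Each segment satisfies $g(\sigma)\le2^{\lambda_g(\sigma)}w(\sigma)$, so each such run has probability at most $L^{-j}2^bw(\omega)$. Summing over $\omega$ gives

$$K^{-j}\ \le\ u_{j,b}(s)\ \le\ \Big(\frac{10H\Lambda}L\Big)^j\,2^bZ(s),$$

which is the claim. ∎
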